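# Moment determinacy and the limits of testing in discrete deconvolution problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A count $Y$ is observed after addition of an independent count $Z$ with known distribution. We study the sample size needed to test a simple hypothesis on $Y$ against all alternatives at $\ell^1$ distance at least $\varepsilon$, without assumptions on the Fourier transform of the noise. If the null distribution has all its moments and $Z$ is determined by its moments, $O(\varepsilon^{-2})$ observations suffice. For null distributions with a regular infinite tail (Poisson, geometric, power law), we prove lower bounds valid for all tests. They give the exact tail conditions for the parametric rate. They also show that a fixed noise can multiply the sample size by $e^{\psi(N)}$ for all small $\varepsilon$ if and only if $\int^\infty\psi(x)^2x^{-2}dx<\infty$. Here $\psi$ is nonnegative and nondecreasing, and $N$ is the point where the null tail falls to $\varepsilon/4$. Among noises with $\mathbb P(Z=0)\ge\delta$, the worst factor is at most polynomial in $N$ for $\delta=1/2$, and its logarithm has order $\sqrt{N\log((1-\delta)/\delta)}$ for fixed $\delta<1/2$.

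## Contents

1. Introduction
2. Method
3. Three classes of noises
4. Illustrations
5. Appendix: Construction of the noise

## 1. Introduction

We observe

$$X=Y+Z,\tag{1.1}$$

where $Y$ and $Z$ are independent, take values in $\mathbb N=\{0,1,\dots\}$ and have probability functions $f$ and $g$. The noise distribution $g$ is known, and the question is whether $f$ equals a given $f_0$.

For continuous variables, Fourier tests were studied in [3] and [7], and a data driven score test in [9]. Pommeret [11] proposed a test based on orthogonal polynomials and stressed two of its features: it covers discrete convolutions, and it needs no assumption on Fourier transforms. His theoretical result concerns the null distribution of the statistic. We ask what power any test with these two features can guarantee, in total variation and for a given null distribution. Without noise, this is the problem solved in [14].

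The closest results that we know concern estimation. In [12] the parametric rate is obtained for discrete deconvolution under a condition on the Fourier series of the noise, and the effect of its zeros is raised as a question. Zeros can slow down density deconvolution [6]. It is shown in [1] that they do not when the signal has enough moments, for noises whose Laplace transform exists in a strip and has a prescribed factorization. Here the noise is arbitrary. Its transform may have infinitely many zeros, or zeros of infinite order, and the alternatives are unrestricted.

Fix $\alpha\in(0,1/2)$. For $0<\varepsilon<1$, let $n^*(\varepsilon,g)$ be the least sample size for which some test of level $\alpha$ has power at least $1-\alpha$ against every $f$ on $\mathbb N$ with $\|f-f_0\|_1\ge\varepsilon$. Write

$$\tau(x)=\sum_{y\ge x}f_0(y),\qquad N_\varepsilon=\min\{x\in\mathbb N:\tau(x)\le\varepsilon/4\}.$$

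Our main lower bounds use the following regularity condition.

**(R)** There are $B\ge1$ and an integer $x_0\ge1$ such that, for $x\ge x_0$, $f_0$ is positive and nonincreasing and $\tau(x)\le Bxf_0(x)$.

We first show that moment determinacy can replace the Fourier assumptions. If $f_0$ has all its moments and $g$ is determined by its moments, then $n^*(\varepsilon,g)=O(\varepsilon^{-2})$. Under (R) the resulting tail conditions cannot be improved. For regular $\omega$, the parametric rate holds for all noises with $\mathbb Ee^{\omega(Z)}<\infty$ exactly when $f_0$ has all its moments and $\int^\infty\omega(x)x^{-3/2}dx=\infty$.

Still under (R), we then determine how much a fixed noise can cost. All the losses allowed by our integral test already occur just beyond the above threshold, for noises arbitrarily close to a fair coin. Finally, we find the order of the worst exponent when $\mathbb P(Z=0)$ is bounded below. It has a transition at $1/2$. The continuous and dependent cases of [11] are not treated.

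Several ideas come from analysis. The integral $\int\omega(x)x^{-3/2}dx$ is that of Carleson's uniqueness theorem for power series [4]. Exponents $\sqrt N$ obtained by propagation of smallness appear in [2], and a critical value $1/2$ for inverting absolutely convergent power series appears in [10]. Our construction combines the products of sines of Ingham [8] with the nodes $1+\sigma j^2$ used by Güntürk [5] in sigma-delta quantization.

Section 2 presents the test and the tools for the upper and lower bounds. Section 3 contains the main results, and Section 4 applies them to usual distributions. The noise used in the lower bounds is built in the Appendix.

## 2. Method

Let $X_1,\dots,X_n$ be i.i.d. copies of (1.1), with empirical frequencies $h_n$. Put

$$h=f*g,\qquad h_0=f_0*g,\qquad u=f-f_0,\qquad v=h-h_0=u*g.$$

Sequences on $\mathbb N$ are extended by zero to $\mathbb Z$. We write $\widehat u(z)=\sum u(x)z^x$ and $G=\widehat g$, and $\lambda$ denotes the uniform probability on the unit circle. The positive constants $c,C$ may change from line to line.

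The negative part of $u$ has mass $\|u\|_1/2$ and is bounded by $f_0$. Therefore

$$\|u\|_1\ge\varepsilon\quad\Longrightarrow\quad\sum_{x<N_\varepsilon}|u(x)|\ge\|u\|_1/4.\tag{2.1}$$

Let $\bar H(x)=\sum_{y\ge x}h_0(y)$ and $w_n(x)=\min\{n,\bar H(x)^{-1/2}\}$, so that $1\le w_n\le n$. All our upper bounds are attained by the test which rejects when

$$V_n=n\sum_{x\in\mathbb N}w_n(x)\big(h_n(x)-h_0(x)\big)^2>2/\alpha.\tag{2.2}$$

**Lemma 2.1.** *The test (2.2) has level $\alpha$. Its power is at least $1-\alpha$ whenever $D^2:=n\sum w_nv^2\ge64/\alpha^2$.*

*Proof.* We have $w_n(x)h_0(x)\le2(\bar H(x)^{1/2}-\bar H(x+1)^{1/2})$. Under the null hypothesis this gives $\mathbb EV_n\le\sum w_nh_0\le2$, and Markov's inequality gives the level.

Under $f$, the variable $W=n\sum w_nv(h_n-h_0)$ has mean $D^2$. Since $w_nh_0\le1$ and $w_n|v|\le D$,

$$\operatorname{Var}W\le n\sum w_n^2v^2(h_0+|v|)\le D^2(1+D).$$

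By the Cauchy–Schwarz inequality $W\le D\sqrt{V_n}$, so

$$\mathbb P(V_n<D^2/4)\le\mathbb P(W<D^2/2)\le4(1+D)/D^2\le\alpha.$$

As $D^2/4>2/\alpha$, the result follows. □

The next lemma bounds the damping of $u$ by the noise. It uses only the measure of the set where $G$ is small.

**Lemma 2.2.** *Let $\|u\|_1\ge\varepsilon$ and let $N\ge N_\varepsilon$ be an integer. Suppose that $s>0$ and $t\ge0$ satisfy $8(t+1)\le N$ and $\lambda(|G|<se^{-t})\le t/N$. Then, with an absolute constant $c$,*

$$\|v\|_2^2\ge c\,s^2N^{-5}e^{-34t}\varepsilon^2.$$

*Proof.* The function $\Phi=\widehat u/\|u\|_1$ is bounded by $1$ on the closed unit disc. Put $y=4(t+1)/N\le1/2$. By (2.1), one of its first $N$ coefficients has modulus at least $1/(4N)$. Cauchy's inequality gives a point $z_0$ with $|z_0|=1-y$ and

$$|\Phi(z_0)|\ge\frac{(1-y)^N}{4N}\ge\frac{e^{-8(t+1)}}{4N}.$$

Let $\nu$ be the harmonic measure at $z_0$. Its density with respect to $\lambda$ is at most $2/y\le N/2$. Hence the subset $E=\{|G|\ge se^{-t}\}$ of the circle has $q:=\nu(E)\ge1-2t/(yN)\ge1/2$. Since $\log|\Phi|$ is subharmonic and nonpositive, Jensen's inequality yields

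$$\log|\Phi(z_0)|\le\int_E\log|\Phi|\,d\nu\le\frac q2\log\Big(\frac1q\int_E|\Phi|^2d\nu\Big).$$

Thus $\int_E|\Phi|^2d\nu\ge|\Phi(z_0)|^4/2$ and $\int_E|\Phi|^2d\lambda\ge|\Phi(z_0)|^4/N$. We conclude by Parseval's identity, which gives $\|v\|_2^2\ge\varepsilon^2s^2e^{-2t}\int_E|\Phi|^2d\lambda$. □

We turn to lower bounds. Let $f$ be an alternative with $\|u\|_1\ge\varepsilon$ and put $\chi^2=\sum v^2/h_0$. By the Cauchy–Schwarz inequality, the power of any test at $f$ exceeds its size by at most $((1+\chi^2)^n-1)^{1/2}$. Hence

$$n^*(\varepsilon,g)\ge c_\alpha/\chi^2,\qquad c_\alpha=\log\big(1+(1-2\alpha)^2\big).\tag{2.3}$$

**Lemma 2.3.** *Assume (R) and put $K=6(12B)^B$. Let $M\ge x_0$ be an even integer with $KM\le N_\varepsilon$, and let $1\le m\le M$ be an integer. Suppose that*

*(a) $|G(-e^{i\theta})|\le e^{-m}$ for $|\theta|\le18m/M$;*

*(b) $g(x)\le\Gamma g(x+y)$ for all $x$ and all $0\le y\le2M$.*

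*Then*

$$n^*(\varepsilon,g)\ge\frac{c_\alpha f_0(x_0)}{\sum_x\sqrt{g(x)}}\;\varepsilon^{-2}e^{m/2}\Gamma^{-3/2}.$$

*Proof.* By (R), $\tau(x+1)\le\tau(x)(1-1/(Bx))$ for $x\ge x_0$. So $\tau(y)\le\tau(x)(x/y)^{1/B}$ for $y\ge x\ge x_0$. Since $N_\varepsilon-1\ge3M(12B)^B$,

$$\frac\varepsilon4<\tau(N_\varepsilon-1)\le\frac{\tau(3M)}{12B}\le\frac{Mf_0(3M)}4.$$

Consequently $f_0\ge\varepsilon/M$ on $[x_0,3M]$.

Put $b=\lfloor M/m\rfloor\ge M/(2m)$. Let $\kappa$ be the convolution of the uniform distribution on $\{0,\dots,M-1\}$ with $m$ uniform distributions on $\{0,\dots,b-1\}$. Then $\kappa$ is supported in $[0,2M)$, $\kappa\le1/M$, and $\widehat\kappa(-1)=0$ because $M$ is even. Define

$$u(x)=\varepsilon(-1)^x\kappa(x-x_0).\tag{2.4}$$

We have $|u|\le f_0$, $\sum u=0$ and $\|u\|_1=\varepsilon$, so $f_0+u$ is an alternative.

For $18m/M\le|\theta|\le\pi$,

$$|\widehat u(-e^{i\theta})|\le\varepsilon\Big(\frac{\pi}{b|\theta|}\Big)^m\le\varepsilon(\pi/9)^m\le\varepsilon e^{-m}.$$

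Together with (a), this shows that $|\widehat uG|\le\varepsilon e^{-m}$ on the whole circle. Hence $|v(x)|\le\varepsilon e^{-m}$. By (b) we also have $|v(x)|\le\varepsilon\Gamma g(x-x_0)$. Raise these two bounds to the powers $1/2$ and $3/2$, and use $h_0(x)\ge f_0(x_0)g(x-x_0)$. We obtain

$$\chi^2\le\varepsilon^2e^{-m/2}\Gamma^{3/2}f_0(x_0)^{-1}\sum\sqrt g,$$

and (2.3) applies. □

Jensen's formula limits the total area, depth times width, of the dips of $\log|G|$. The following proposition, proved in the Appendix, is a converse for dips centred at $-1$. Any such family with small total area is realized by a probability distribution close to a fair coin.

**Proposition 2.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma\ge9$ be an odd integer. Let $(m_l,\theta_l)$ be a finite or countable family, with integers $m_l\ge1$ and reals $\theta_l>0$, such that $\sum m_l\theta_l\le c_0/\sigma$. Let $\Omega\ge0$ be nondecreasing, with $\int_1^\infty\Omega(x)x^{-3/2}dx<\infty$. Then some distribution $g_1$ on $\mathbb N$ satisfies*

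*(i) $|\widehat g_1(-e^{i\theta})|\le e^{-m_l}$ for $|\theta|\le\theta_l$ and every $l$;*

*(ii) $g_1(0),g_1(1)\ge1/2-4/\sigma$;*

*(iii) $\sum\sqrt{g_1}\le7$ and $\sum g_1e^{\Omega}<\infty$.*

**Remark 2.1.** The expansions of [11] take place in $L^2(\mu)$, where $\mu(x)=(1-p)p^x$. For that distance the rate is parametric under every noise. Indeed, choose $r\in[\sqrt p,1)$ such that $G$ has no zero on $|z|=r$. Then $\sum u(x)^2p^x\le\|v\|_2^2/\min_{|z|=r}|G|^2$, and Lemma 2.1 applies. This distance discounts large values of $Y$ exponentially, whereas total variation controls the probabilities of all events.

## 3. Three classes of noises

### 3.1. Determinate case

We call $g$ *determinate* if it has all its moments and no other distribution on $\mathbb N$ has the same moments.

**Theorem 3.1.** *Suppose that $f_0$ has all its moments and that $g$ is determinate. There is $C=C(f_0,g,\alpha)$ such that, for all small $\varepsilon$ and all $n\ge C\varepsilon^{-2}$, the test (2.2) has power at least $1-\alpha$ against every $f$ with $\|f-f_0\|_1\ge\varepsilon$. If $f_0$ is not a point mass, then $n^*(\varepsilon,g)\asymp\varepsilon^{-2}$.*

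*Proof.* The function $G$ is $C^\infty$ on the circle. Suppose that it has a zero $\zeta$ of infinite order there. Then $\sum x^k\zeta^xg(x)=0$ for all $k\ge0$. Choose $x_1$ with $g(x_1)>0$. The sequence $g(x)(1+\operatorname{Re}\zeta^{x-x_1})$ is a distribution with the same moments as $g$, and it differs from $g$ at $x_1$. This contradicts determinacy.

All zeros on the circle thus have finite order. They are isolated, hence finite in number. List them with multiplicity as $\zeta_1,\dots,\zeta_d$, where $d\ge0$. By Taylor's formula, $\prod_j(1-\bar\zeta_jz)/G(z)$ extends to a $C^\infty$ function on the circle. Its Fourier coefficients $a(x)$, $x\in\mathbb Z$, decrease faster than every power. Set

$$u_0=u,\qquad u_j(x)=u_{j-1}(x)-\bar\zeta_ju_{j-1}(x-1).$$

Then $\|u_j\|_1\le2^j\|u\|_1$ and $u_d=a*v$.

The alternative may have no moments, so we recover $u$ from $u_d$ on finite intervals. Let $\|u\|_1\ge\varepsilon$ and define

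$$M_0=N_\varepsilon,\qquad M_j=8\cdot4^jM_{j-1}^j,\qquad A_j=\sum_{0\le x<M_j}(1+x)^j|u_j(x)|.$$

Some integer $y_j\in[M_{j-1},M_j)$ satisfies $|u_{j-1}(y_j)|\le2^j\|u\|_1/M_j$. For $0\le x<M_{j-1}$ we have

$$|u_{j-1}(x)|\le|u_{j-1}(y_j)|+\sum_{x<y\le y_j}|u_j(y)|.$$

Multiplying by $(1+x)^{j-1}$ and summing gives $A_{j-1}\le2^{-j-3}\|u\|_1+A_j$. By (2.1), $A_0\ge\|u\|_1/4$. Hence $A_d\ge\varepsilon/8$.

Put $\rho(x)=\min(1+|x|,M_d)^{d+1}$, so that $\rho(y)\le(1+|y-x|)^{d+1}\rho(x)$. The inequalities of Cauchy–Schwarz and Young give

$$\varepsilon/8\le A_d\le2\|\rho u_d\|_2\le2\Big(\sum_x(1+|x|)^{d+1}|a(x)|\Big)\|\rho v\|_2.\tag{3.1}$$

Since $h_0$ has a moment of order $4d+4$, we have $\rho(x)^2\le C\bar H(x)^{-1/2}$. Moreover $M_d\le CN_\varepsilon^{d!}$, and $N_\varepsilon=O(\varepsilon^{-\gamma})$ for every $\gamma>0$. So $\rho^2\le\varepsilon^{-2}$ for small $\varepsilon$, and $\rho^2\le Cw_n$ as soon as $n\ge\varepsilon^{-2}$. Now (3.1) gives $D^2\ge cn\varepsilon^2$, and Lemma 2.1 proves the first claim.

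For the second claim, move a mass $\varepsilon/2$ between two fixed points charged by $f_0$. Then $\chi^2\le\sum u^2/f_0\le C\varepsilon^2$, and we apply (2.3). □

**Remark 3.1.** The data driven test of [11] does not have this property when its selection rule keeps one component with null probability tending to one and $f_0$ charges three points. Choose $u\ne0$ on these points so that $\sum u=0$ and $u*g$ leaves the mean of the first component unchanged. The alternatives $f_0+tn^{-1/2}u$ are contiguous to the null. One component is therefore still selected, and the power tends to $\alpha$ for every $t$.

### 3.2. General case

We call a function $\psi$ on $[1,\infty)$ *admissible* if it is nonnegative, nondecreasing and

$$\int_1^\infty\frac{\psi(x)^2}{x^2}\,dx<\infty.$$

By monotonicity, this implies $\psi(x)=o(\sqrt x)$ and $\sum_l\psi(C2^l)^22^{-l}<\infty$ for every $C\ge1$.

**Theorem 3.2.** *(i) For every noise $g$ there is an admissible $\psi$ with the following property. For every $f_0$, every $\varepsilon$ and every $n\ge\varepsilon^{-2}e^{\psi(N_\varepsilon)}$, the test (2.2) has power at least $1-\alpha$ against all $f$ with $\|f-f_0\|_1\ge\varepsilon$.*

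*(ii) Assume (R), and let $\psi\ge0$ be nondecreasing. There is a noise $g$ such that*

$$n^*(\varepsilon,g)\ge\varepsilon^{-2}e^{\psi(N_\varepsilon)}\quad\text{for all small }\varepsilon\tag{3.2}$$

*if and only if $\psi$ is admissible.*

*(iii) Assume (R), and let $\psi$ be admissible. Let $0<\eta<1/2$, and let $\omega\ge0$ be nondecreasing with $\int_1^\infty\omega(x)x^{-3/2}dx<\infty$. Then (3.2) holds for a noise with $\mathbb Ee^{\omega(Z)}<\infty$ and $g(0),g(1)\ge1/2-\eta$.*

*Proof.* (i) Let $x_1$ be the first point charged by $g$, and put $\xi(t)=\lambda(|G|<e^{-t})$. Since $|G|\le1$, Jensen's formula for $G(z)/z^{x_1}$ gives

$$\int_0^\infty\xi(t)\,dt=-\int\log|G|\,d\lambda\le-\log g(x_1).$$

Define $\varphi(x)=\inf\{t>0:\xi(t)\le t/x\}$. This function is nondecreasing, and $\xi(\varphi(x))\le\varphi(x)/x$ by right continuity. If $0<t<\varphi(x)$, then $x>t/\xi(t)$. By Fubini's theorem,

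$$\int_0^\infty\frac{\varphi(x)^2}{x^2}dx\le\int_0^\infty2t\int_{t/\xi(t)}^\infty\frac{dx}{x^2}\,dt=2\int_0^\infty\xi(t)\,dt<\infty.$$

So $\varphi$ is admissible, and there is an integer $N_1$ such that $8(\varphi(N)+1)\le N$ for $N\ge N_1$. Apply Lemma 2.2 with $N=N_\varepsilon+N_1$, $s=1$ and $t=\varphi(N)$, and then Lemma 2.1. This proves (i) with

$$\psi(x)=34\varphi(x+N_1)+5\log(x+N_1)+C.$$

(iii) For $x\ge0$ put

$$\Omega(x)=2\log(1+x)+\sum_{l\ge0}\omega(2^{l+1})\min(1,2^{-l}x).$$

The assumption on $\omega$ gives $\sum\omega(2^{l+1})2^{-l/2}<\infty$, and $\int_0^\infty\min(1,2^{-l}x)x^{-3/2}dx=4\cdot2^{-l/2}$. Hence $\Omega$ is finite and $\int_1^\infty\Omega(x)x^{-3/2}dx<\infty$. Since $\Omega$ is nondecreasing, $\Omega(x)=O(\sqrt x)$, and so $\Omega$ is admissible. It dominates $\omega$ on $[1,\infty)$. It is also concave with $\Omega(0)=0$, hence subadditive.

Let $g_2$ be the distribution proportional to $e^{-\beta\Omega}$, with $\beta\ge2$ so large that $g_2(0)\ge1-\eta$. Fix an odd $\sigma\ge8/\eta$ and set

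$$m_l=\big\lceil2\psi(K2^{l+1})+3\beta\Omega(2^{l+1})+l\big\rceil,\qquad\theta_l=18m_l2^{-l}.$$

By admissibility $\sum m_l\theta_l<\infty$. Discard finitely many indices so that the sum is at most $c_0/\sigma$. Take $g_1$ from Proposition 2.1 and let $g=g_1*g_2$. Then

$$g(0),g(1)\ge\tfrac12-\eta,\qquad\sum\sqrt g\le7\sum\sqrt{g_2}<\infty,\qquad\sum ge^\Omega\le\sum g_1e^\Omega\sum g_2e^\Omega<\infty.$$

For small $\varepsilon$, choose $l$ with $K2^l\le N_\varepsilon<K2^{l+1}$. We apply Lemma 2.3 with $M=2^l$ and $m=m_l$. Condition (a) holds because $|G|\le|\widehat g_1|$. By subadditivity $g_2$ satisfies (b) with $\Gamma=e^{\beta\Omega(2M)}$, and convolution preserves (b). Therefore

$$n^*(\varepsilon,g)\ge c\,\varepsilon^{-2}e^{\psi(N_\varepsilon)+l/2}.$$

Since $l\to\infty$ as $\varepsilon\to0$, this gives (3.2).

(ii) Sufficiency follows from (iii). Conversely, suppose that (3.2) holds, and let $\psi_g$ be the function given by (i). Under (R), $N_\varepsilon$ takes every large integer value. Hence $\psi(N)\le\psi_g(N)+1$ for all large integers $N$, and $\psi$ is admissible. □

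We can now show that the tail conditions behind Theorem 3.1 are exact.

**Corollary 3.1.** *Assume (R). Let $\omega\ge0$ be nondecreasing. Suppose that, for large $x$, it is continuously differentiable and $x\omega'(x)$ increases strictly to infinity. The following are equivalent:*

*(a) $n^*(\varepsilon,g)=O(\varepsilon^{-2})$ for every noise with $\mathbb Ee^{\omega(Z)}<\infty$;*

*(b) $f_0$ has all its moments and $\int_1^\infty\omega(x)x^{-3/2}dx=\infty$.*

*Proof.* Assume (b). For $k\ge k_0$, with $k_0$ large, let $t_k$ be the large solution of $x\omega'(x)=k$. On a fixed half-line $x^ke^{-\omega(x)}$ is maximal at $t_k$. So it is bounded by $t_k^k$ on $[0,\infty)$, and $\mathbb EZ^k\le t_k^k\,\mathbb Ee^{\omega(Z)}$. Moreover

$$\sum_{k\ge k_0}t_k^{-1/2}=\frac12\int_0^\infty\#\{k\ge k_0:t_k\le x\}\,x^{-3/2}dx=\infty.$$

Indeed, the cardinality is at least $x\omega'(x)-k_0$ for large $x$, and $\int^\infty\omega'(x)x^{-1/2}dx=\infty$ by Fubini's theorem. Thus $\sum_k(\mathbb EZ^k)^{-1/(2k)}=\infty$. By Carleman's criterion [13], this divergence implies that no other distribution on $[0,\infty)$ has the moments of $Z$. Theorem 3.1 gives (a).

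If the integral converges, (a) fails by Theorem 3.2(iii) with $\psi=\log$.

If $f_0$ lacks a moment, then $N_\varepsilon\ge\varepsilon^{-\gamma}$ for some $\gamma>0$ along a sequence $\varepsilon\to0$. Let $g$ be binomial with parameters $m>1/\gamma$ and $1/2$. Take the perturbation (2.4), with $M$ the largest even integer not exceeding $N_\varepsilon/K$. Since

$$\frac{1-z}2\cdot\frac{1+z+\dots+z^{b-1}}b=\frac{1-z^b}{2b},$$

we have $\|v\|_1\le\varepsilon b^{-m}$. Also $|v|\le h_0$, so $\chi^2\le\varepsilon b^{-m}=o(\varepsilon^2)$ along the sequence. By (2.3), (a) fails. □

For the null distribution there is a second threshold, also at tails of the form $e^{-c\sqrt x}$.

**Corollary 3.2.** *Assume (R). If $\sum e^{c\sqrt x}f_0(x)<\infty$ for some $c>0$, then $n^*(\varepsilon,g)\le\varepsilon^{-2-o(1)}$ for every noise $g$. Otherwise, there is a noise for which $n^*(\varepsilon,g)$ is not $O(\varepsilon^{-k})$ for any $k$.*

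*Proof.* The condition is equivalent to $\sqrt{N_\varepsilon}=O(\log(1/\varepsilon))$ as $\varepsilon\to0$. When it holds, use Theorem 3.2(i) and $\psi(x)=o(\sqrt x)$.

When it fails, choose $\varepsilon_j\downarrow0$ with $\sqrt{N_{\varepsilon_j}}\ge2^j\log(1/\varepsilon_j)$. Put $\psi(x)=\max\{j\log(1/\varepsilon_j):N_{\varepsilon_j}\le x\}$, with $\max\emptyset=0$. Then $\int_1^\infty\psi(x)^2x^{-2}dx\le\sum j^24^{-j}<\infty$. Theorem 3.2(ii) gives a noise with $n^*(\varepsilon_j,g)\ge\varepsilon_j^{-j}$ for large $j$. □

### 3.3. Case of an atom at zero

Suppose that each observation is uncontaminated with probability at least $\delta$, and put

$$n^*_\delta(\varepsilon)=\sup\{n^*(\varepsilon,g):g(0)\ge\delta\}.$$

**Theorem 3.3.** *(i) For every $f_0$, we have $n^*_{1/2}(\varepsilon)\le CN_\varepsilon^3\varepsilon^{-2}$, where $C$ depends only on $\alpha$.*

*(ii) Assume (R). There is $c>0$, depending only on $f_0$, such that for each $\delta\in(0,1/2)$ and all $\varepsilon\le\varepsilon_0(\delta,f_0,\alpha)$,*

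$$c\sqrt{LN_\varepsilon}\le\log\big(\varepsilon^2n^*_\delta(\varepsilon)\big)\le49\sqrt{LN_\varepsilon},\qquad L=\log\frac{1-\delta}\delta.$$

*Proof.* Write $N=N_\varepsilon$.

(i) On the circle of radius $r=1-1/(2N)$ we have $|G|\ge g(0)-(1-g(0))r\ge1/(4N)$. Parseval's identity on this circle and (2.1) give

$$\|v\|_2^2\ge(4N)^{-2}\sum_{x<N}u(x)^2r^{2x}\ge cN^{-3}\varepsilon^2.$$

We conclude by Lemma 2.1.

(ii) Let $g(0)\ge\delta$ and $s=1-2\delta$. On the closed disc $\operatorname{Re}G\ge-s$. So the function $\widetilde G=G/(G+2s)$ is analytic in the disc and satisfies

$$|\widetilde G|\le1,\qquad|G|\ge s|\widetilde G|,\qquad-\log\widetilde G(0)\le\log(1+2s/\delta)\le2L.$$

Jensen's formula and Markov's inequality give $\lambda(|G|<se^{-t})\le2L/t$. Lemma 2.2 therefore applies with $t=\sqrt{2LN}$ when $N$ is large. With Lemma 2.1, we get

$$n^*_\delta(\varepsilon)\le Cs^{-2}N^5e^{34\sqrt{2LN}}\varepsilon^{-2}.$$

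The upper bound follows, since $34\sqrt2<49$.

For the lower bound, put $\delta'=\max(\delta,1/4)$, $k=\lfloor\log\delta/\log\delta'\rfloor$ and $\eta=1/2-\delta'$. Let $\sigma$ be the least odd integer with $\sigma\ge8/\eta$. If $\delta\ge1/4$, then $k=1$, $\sigma\le10/\eta$ and $L\le8\eta$. If $\delta<1/4$, then $\sigma=33$ and $k\ge L/3$. In both cases $k/\sigma\ge L/100$.

Let $M$ be the largest even integer not exceeding $N/K$. Take $g_1$ from Proposition 2.1, with $\Omega=0$ and the single pair

$$m_1=\Big\lfloor\sqrt{c_0M/(18k\sigma)}\Big\rfloor,\qquad\theta_1=18km_1/M.$$

Let $g_2(x)$ be proportional to $(1+x)^{-\beta}$, with $\beta\ge4$ so large that $g_2(0)\ge1-\eta$. Let $g$ be the $k$-fold convolution of $g_1*g_2$. Then $g(0)\ge(\delta')^k\ge\delta$, and $\sum\sqrt g$ is bounded by a constant depending only on $\delta$. Lemma 2.3 applies with $m=km_1$ and $\Gamma=(1+2M)^\beta$. For fixed $\delta$ it gives

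$$\log\big(\varepsilon^2n^*(\varepsilon,g)\big)\ge km_1/2-O(\log N).$$

As $km_1\sim\sqrt{c_0kN/(18K\sigma)}$, the lower bound follows. □

## 4. Illustrations

Write $\ell=\log(1/\varepsilon)$. The following null distributions satisfy (R). The table gives orders of magnitude as $\varepsilon\to0$, for fixed $\delta<1/2$ and $\gamma,a>0$.

| Null distribution | $N_\varepsilon$ | $\log(\varepsilon^2n^*_\delta(\varepsilon))$ |
|---|---|---|
| Poisson | $\ell/\log\ell$ | $\sqrt{\ell/\log\ell}$ |
| Geometric | $\ell$ | $\sqrt\ell$ |
| $\tau(x)=\exp(-x^\gamma)$ | $\ell^{1/\gamma}$ | $\ell^{1/(2\gamma)}$ |
| $f_0(x)\propto(1+x)^{-1-a}$ | $\varepsilon^{-1/a}$ | $\varepsilon^{-1/(2a)}$ |

**Poisson null.** The discrete model simulated in [11] has a Poisson signal and a geometric noise, and there $n^*\asymp\varepsilon^{-2}$. By Corollary 3.1, this rate persists for all noises with

$$\mathbb E\exp\big(\sqrt Z/\log^b(e+Z)\big)<\infty$$

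if $b\le1$. If $b>1$, there is such a noise for which no test attains it.

**Geometric null.** Every noise satisfies $n^*\le\varepsilon^{-2}e^{o(\sqrt\ell)}$. A noise with $n^*\ge\varepsilon^{-2}\exp(\sqrt\ell/\log^b\ell)$ for all small $\varepsilon$ exists if and only if $b>1/2$.

**Power law null.** If the noise is a fair coin, $n^*$ is polynomially bounded in $1/\varepsilon$ by Theorem 3.3(i). By Theorem 3.2(iii), there is a noise arbitrarily close to it in total variation, with all its moments, such that $\log n^*\ge\varepsilon^{-1/(2a)}/\ell$ for all small $\varepsilon$.

## 5. Appendix: Construction of the noise

We prove Proposition 2.1. Take $c_0\le1/(16e)$; a second absolute restriction on $c_0$ appears at the end.

**An entire function.** Put $R_l=1/(2\sigma\theta_l)\ge1$ and $k_q=\lceil\Omega(1+\sigma4^{q+1})\rceil$. The assumption on $\Omega$ gives $\sum k_q2^{-q}<\infty$. Choose $q_0$ with $e\sum_{q\ge q_0}k_q2^{-q}\le1/8$. Form a list of positive numbers $a$ consisting of:

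- the number $1/4$, once;
- the number $e/R_l$, repeated $m_l$ times, for each $l$;
- the number $e2^{-q}$, repeated $k_q$ times, for each $q\ge q_0$.

Their sum is at most $1/4+2ec_0+1/8\le1/2$. Define

$$P(w)=\prod_a\Big(\frac{\sin aw}{aw}\Big)^2,\qquad\Lambda(R)=\prod_a\min\Big(1,\frac1{aR}\Big)^2.$$

The function $P$ is entire, $P(0)=1$, and $0\le P\le1$ on $\mathbb R$. From $|\sin w/w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$ we get

$$|P(w)|\le e^{|\operatorname{Im}w|}\Lambda(|w|).\tag{5.1}$$

Moreover $\Lambda(R)\le16R^{-2}$ for all $R>0$, and

$$\Lambda(R)\le16R^{-2}e^{-2m_l}\quad(R\ge R_l),\qquad\Lambda(R)\le e^{-2k_q}\quad(R\ge2^q,\ q\ge q_0).\tag{5.2}$$

**An alternating sum.** Let $S(\theta)=\sum_{j\in\mathbb Z}(-1)^jP(j)e^{i\theta j^2}$. We claim that, with an absolute constant $C_1$,

$$|S(\theta)|\le C_1e^{-2m_l}\qquad\text{for }|\theta|\le\sigma\theta_l.\tag{5.3}$$

Choose $R\in[R_l,2R_l]$ with $R-1/2\in\mathbb N$. Then $|\theta|\le1/R$, so $|e^{i\theta w^2}|\le e^{2|\operatorname{Im}w|}$ in the strip $|\operatorname{Re}w|\le R$. Integrate

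$$\frac{\pi P(w)e^{i\theta w^2}}{\sin\pi w}$$

around the rectangle with corners $\pm R\pm iT$. The residues are the terms of $S(\theta)$ with $|j|<R$. By (5.1), the horizontal sides contribute $O(e^{3T}/\sinh\pi T)$, which tends to zero as $T\to\infty$. On the vertical sides $|\sin\pi w|=\cosh(\pi\operatorname{Im}w)$. Therefore

$$|S(\theta)|\le\Lambda(R)\int_{\mathbb R}\frac{e^{3|y|}}{\cosh\pi y}\,dy+\sum_{|j|>R}\Lambda(|j|).$$

The integral is finite because $3<\pi$, and (5.2) gives (5.3).

**The distribution.** For $j\in\mathbb Z$ put $p_j=P(j)/(1+\sigma j^2)$, and let $p_*=\sum_j(-1)^jp_j$. Then $p_0=1$ and $\sum_{j\ne0}p_j\le4/\sigma$. Hence $p_*\ge1-4/\sigma>0$, and $A=p_*+\sum_jp_j$ lies in $[2,2+8/\sigma]$. Define $g_1$ by

$$\widehat g_1(z)=\frac1A\Big(p_*+\sum_{j\in\mathbb Z}p_jz^{1+\sigma j^2}\Big).$$

This is a probability generating function, and (ii) follows from the bounds on $p_*$ and $A$.

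For $j\ne0$ we have $p_j\le16/(9j^4)$, so $\sum\sqrt{g_1}\le2+4\pi^2/9<7$. If $2^q\le|j|<2^{q+1}$ with $q\ge q_0$, then $P(j)e^{\Omega(1+\sigma j^2)}\le1$ by (5.1) and (5.2). Since $\sum_j(1+\sigma j^2)^{-1}<\infty$, this proves (iii).

Finally $\sigma$ is odd, so $(-1)^{1+\sigma j^2}=-(-1)^j$ and

$$A\,\widehat g_1(-e^{i\theta})=\sum_j(-1)^jp_j\big(1-e^{i\theta(1+\sigma j^2)}\big)=-i\int_0^\theta e^{it}S(\sigma t)\,dt.$$

For $|\theta|\le\theta_l\le c_0$, (5.3) gives $|\widehat g_1(-e^{i\theta})|\le c_0C_1e^{-2m_l}$. Taking $c_0\le1/C_1$ proves (i). □

## References

[1] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* 49, 615–649.

[2] Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 22–46.

[3] Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35, 1907–1930.

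[4] Carleson, L. (1952). Sets of uniqueness for functions regular in the unit circle. *Acta Math.* 87, 325–345.

[5] Güntürk, C. S. (2003). One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 1608–1630.

[6] Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.* 35, 1535–1558.

[7] Holzmann, H., Bissantz, N. and Munk, A. (2007). Density testing in a contaminated sample. *J. Multivariate Anal.* 98, 57–75.

[8] Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

[9] Langovoy, M. (2007). Data-driven efficient score tests for deconvolution problems. arXiv:0707.0861.

[10] Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* 49, 1925–1998.

[11] Pommeret, D. (2009). Testing distribution in deconvolution problems. arXiv preprint.

[12] Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* 33, 2066–2108.

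[13] Shohat, J. A. and Tamarkin, J. D. (1943). *The Problem of Moments.* American Mathematical Society.

[14] Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46, 429–455.
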